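# A Short Proof of Exactness for Perfect Samplers Based on Spatial Jump Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthelsen and Møller gave two kinds of perfect sampler for finite point processes with a non-increasing density with respect to a mixed binomial process. One uses births and unit rate deaths, the other births and catastrophes, and both require non-decreasing dominating birth rates. Termination and exactness are proved here under the same assumptions, without continuous time or any ergodic theorem. The upper and lower process refinement is covered. So is the clan of ancestors refinement for a Poisson reference process and finite interaction range; with other reference processes it can be biased. Convergence of the associated jump processes is proved separately.

## 1 Introduction

A Gibbs point process is usually known only through an unnormalised density, so it is simulated by letting points appear and disappear at suitable rates. Coupling from the past (Propp & Wilson 1996) and its dominated form (Kendall 1998, Kendall & Møller 2000) turn such dynamics into algorithms whose output has exactly the required law. Berthelsen & Møller (2002), henceforth BM, extended the dominated form beyond Poisson reference processes and introduced a second sampler based on catastrophes. BM contains no numbered theorems. We take its main result to be that these samplers return exact draws from the equilibrium distribution, and state it in Section 2.

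The proofs known to us first establish properties of a continuous-time target process and then transfer them to the algorithm. Kendall & Møller (2000) use convergence to equilibrium, which goes back to Preston (1977). Huber (2012) uses Harris recurrence. The shortest argument, found in Ferrari, Fernández & Garcia (2002, Section 3.2.3) and in BM, thins a stationary process on the whole time axis. It needs to know that this process exists and is reversible, that thinning gives the target process, that detailed balance implies invariance, and that the invariant law is unique. In BM the last two facts rest on Preston's coupling, the renewal theorem and Ripley (1977).

We bypass all of these steps. Conditioning on the first backward move of the algorithm gives one recursion. Applied to the constant function it proves termination, and when summed it gives a linear equation for the law of the output. A single test function then shows that the equation has only one probability solution. For the catastrophe sampler the equation is solved by induction. Apart from routine integration, we use only the Hahn decomposition and the divergence of the harmonic series.

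The ingredients have precedents. Identifying a law by a generator equation is the basis of the generator approach to Stein's method (Barbour 1988), which Schuhmacher & Stucki (2014) developed for Gibbs processes by coupling birth-and-death processes. Testing a solution against its own sign is the device behind Kato's inequality (Kato 1972). Huber (2019) treats perfect samplers as recursive algorithms, and Hobert & Robert (2004) represent stationary laws as mixtures over the time since regeneration. What we have not seen before is the derivation of the generator equation directly from the backward chain, and the resulting proof.

Section 2 gives the assumptions and the theorem. Sections 3 and 4 contain the whole proof for the samplers. Section 5, which they do not use, verifies by classical arguments that the sampled law is the equilibrium distribution.

## 2 Setting and main result

Let $\lambda$ be a diffuse probability measure on a Polish space $S$. Let $\Omega$ be the space of finite subsets of $S$, with the $\sigma$-algebra generated by point counts. Write $n(x)$ for the cardinality of $x$, put $\Omega_j=\{x:n(x)=j\}$, and let $\lambda_j$ be the law of a set of $j$ independent points from $\lambda$. We abbreviate $x\cup\{\xi\}$ to $x\cup\xi$, $x\setminus\{\eta\}$ to $x\setminus\eta$, and $\int f\,d\mu$ to $\mu f$. All functions are measurable.

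**Conditions:**

(i) $\pi=(\pi_j)_{j\ge0}$ is a probability distribution with every $\pi_j>0$.

(ii) $\phi:\Omega\to[0,\infty)$ satisfies $\phi(\emptyset)>0$ and $\phi(x\cup\xi)\le\phi(x)$.

(iii) The sequence $(b_j)$ is non-decreasing, where

$$b_j=\begin{cases}(j+1)\pi_{j+1}/\pi_j&\text{in the birth-and-death case,}\\ \pi_{j+1}/\pi_j&\text{in the birth-and-catastrophe case.}\end{cases}\tag{1}$$

The target $\kappa$ is the probability measure with density proportional to $\phi$ with respect to $\nu=\sum_j\pi_j\lambda_j$. With $0/0=0$, put

$$\beta(x,\xi)=b_{n(x)}\frac{\phi(x\cup\xi)}{\phi(x)},\qquad B(x)=\int\beta(x,\xi)\,\lambda(d\xi).$$

Then $\beta(x,\xi)\le b_j$ whenever $n(x)\le j$. The associated jump process adds $\xi$ to $x$ at rate $\beta(x,\xi)\lambda(d\xi)$. In the first case each point dies at rate 1. In the second case a non-empty $x$ jumps to $\emptyset$ at rate $1-B(x)$; here every $b_j<1$, by (iii) and the summability of $\pi$.

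**Theorem.** *Assume (i)–(iii).*

1. *In the birth-and-death case, the algorithms of Sections 3.2.1 and 3.2.2 stop almost surely and their output has law $\kappa$. If $\pi$ is Poisson and $\phi$ has finite interaction range, the same holds for the algorithm of Section 3.2.3.*
2. *In the birth-and-catastrophe case, the output of the algorithm of Section 4 has law $\kappa$.*
3. *In both cases the associated jump process is non-explosive, and its law converges to $\kappa$ in total variation from every initial state.*

**Remarks:**

(a) Up to the choice of time unit, these are the standing assumptions of Sections 3.2 and 4.2 in BM. Monotonicity of the birth rates already excludes a finitely supported $\pi$, except when $\pi_0=1$. No moment of $\pi$ is required. BM mention without proof that the samplers extend to other death rates; we do not treat that extension.

(b) If $y\sim\lambda_j$ and $\xi\sim\lambda$ are independent, then $y\cup\xi\sim\lambda_{j+1}$, and by symmetry $\xi$ is a uniformly chosen point of $y\cup\xi$. Equivalently, removing a uniformly chosen point from a $\lambda_{j+1}$ sample gives a pair with law $\lambda_j\otimes\lambda$.

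(c) If $a_j\ge0$ and $\sum_j a_j<\infty$, then $\liminf_j ja_j=0$.

## 3 Spatial birth-and-death processes

In this section $\pi_jb_j=(j+1)\pi_{j+1}$.

### 3.1 A characterisation of the target

Let $A=A^++A^-$, where

$$A^+f(x)=\int\beta(x,\xi)[f(x\cup\xi)-f(x)]\,\lambda(d\xi),\qquad A^-f(x)=\sum_{\eta\in x}[f(x\setminus\eta)-f(x)].$$

Call $f$ a *test function* if it is bounded and vanishes on all but finitely many $\Omega_j$. Then $A^\pm f$ are test functions too.

**Lemma.** *The measure $\kappa$ is the only probability measure $\mu$ with $\mu Af=0$ for all test functions $f$.*

*Proof.* For $x\in\Omega_j$ we have $\pi_j\phi(x)\beta(x,\xi)=(j+1)\pi_{j+1}\phi(x\cup\xi)$. By (b), this gives

$$\int_{\Omega_j}A^+f\,d\kappa=-\int_{\Omega_{j+1}}A^-f\,d\kappa .$$

Summing over $j$ shows that $\kappa Af=0$.

Given any solution $\mu$, choose $c$ so that $\sigma=\mu-c\kappa$ has no mass at $\emptyset$. Suppose $\sigma\ne0$, and let $k\ge1$ be the least index with $|\sigma|(\Omega_k)>0$. Write $d\sigma=s\,d|\sigma|$, where $s$ takes the values $\pm1$. For $m>k$ take

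$$f(x)=s(x)\,\mathbf 1[k\le n(x)<m].$$

If $k\le n(x)<m$, then $s(x)[f(y)-f(x)]=s(x)f(y)-1$. This is at most $0$ for every $y$, and equals $-1$ when $n(y)=k-1$. Hence $sAf\le-k$ on $\Omega_k$, and $sAf\le0$ on $\Omega_j$ for $k<j<m$. Also $|Af|\le m$ on $\Omega_m$, and $Af=0$ on $\Omega_j$ for $j>m$. Therefore

$$0=\sigma Af=\int sAf\,d|\sigma|\le-k|\sigma|(\Omega_k)+m|\sigma|(\Omega_m)$$

for all $m>k$, which contradicts (c). So $\mu=c\kappa$, and $c=1$. ∎

### 3.2 Perfect simulation

#### 3.2.1 Dominated coupling from the past

The basic algorithm of BM uses only jump chains, so we index it by integers. The marks $R_t$ are independent and uniform on $[0,1]$.

(I) Draw $D_0\sim\nu$.

(II) Generate a Markov chain $D_0,D_{-1},D_{-2},\dots$ as follows. From a state with $j$ points, add a point drawn from $\lambda$ with probability $b_j/(b_j+j)$, and otherwise remove a uniformly chosen point. Stop at the first $T\ge0$ with $D_{-T}=\emptyset$.

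(III) Put $X_{-T}=\emptyset$ and proceed through $t=-T+1,\dots,0$. If $D_t=D_{t-1}\setminus\eta$, put $X_t=X_{t-1}\setminus\eta$. If $D_t=D_{t-1}\cup\xi$, put $X_t=X_{t-1}\cup\xi$ when

$$R_t\le\beta(X_{t-1},\xi)/b_{n(D_{t-1})},\tag{2}$$

and $X_t=X_{t-1}$ otherwise.

(IV) Return $X_0$.

Since $X_t\subseteq D_t$, the threshold in (2) is at most 1.

*Proof of termination and exactness.* Define subprobability measures

$$\mu_j(F)=\mathbb P(T<\infty,\ X_0\in F\mid n(D_0)=j).$$

The measure $\mu_j$ is carried by configurations with at most $j$ points, and $\mu_0$ is the unit mass at $\emptyset$.

Let $n(D_0)=j\ge1$ and condition on the type of the first move in (II). The rest of the algorithm produces $X_{-1}$ from $D_{-1}$ by the same rule that produces $X_0$ from $D_0$, using fresh randomness. So (b) gives the following.

- If the move adds $\eta$, then $D_{-1}\sim\lambda_{j+1}$ and $\eta$ is uniform in $D_{-1}$. Thus $X_{-1}$ has law $\mu_{j+1}$, and given $X_{-1}$, each of its points equals $\eta$ with probability $1/(j+1)$.
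- If the move removes $\xi$, then $D_{-1}\sim\lambda_{j-1}$ and $\xi\sim\lambda$ are independent. Thus $(X_{-1},\xi)$ has law $\mu_{j-1}\otimes\lambda$.

Carrying out the last update in (III), we obtain for bounded $f$

$$(b_j+j)\,\mu_jf=b_j\,\mu_{j+1}\Big(f+\frac{A^-f}{j+1}\Big)+j\,\mu_{j-1}\Big(f+\frac{A^+f}{b_{j-1}}\Big).$$

Put $w_j=(j+1)\pi_{j+1}(\mu_jf-\mu_{j+1}f)$. After multiplication by $\pi_j$, the recursion reads

$$w_j-w_{j-1}=\pi_{j+1}\mu_{j+1}A^-f+\pi_{j-1}\mu_{j-1}A^+f,\qquad j\ge1.\tag{3}$$

Moreover, by (c),

$$\liminf_j|w_j|=0.\tag{4}$$

First take $f\equiv1$. By (3) the sequence $w_j$ is constant, and by (4) it is zero. Hence $\mu_j1=\mu_01=1$ for all $j$. So $T<\infty$ almost surely, and the output has law $\mu=\sum_j\pi_j\mu_j$.

Now let $f$ be a test function. On $\Omega_0\cup\Omega_1$ we have $A^-f=f(\emptyset)-f$, so $w_0=\pi_1\mu_1A^-f$ and $\mu_0A^-f=0$. Summing (3) gives

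$$w_m=\sum_{j=0}^{m+1}\pi_j\mu_jA^-f+\sum_{j=0}^{m-1}\pi_j\mu_jA^+f .$$

As $A^\pm f$ are bounded, $w_m\to\mu Af$. By (4) the limit is zero, and the lemma yields $\mu=\kappa$. ∎

The two refinements below are ways of computing this same $X_0$. The arguments are pathwise, and are those of Kendall & Møller (2000) and Ferrari et al. (2002), respectively.

#### 3.2.2 Upper and lower processes

Continue the chain in (II) beyond $-T$. For a starting time $s\le0$, put $U_s=D_s$ and $L_s=\emptyset$. Update both as in (III), replacing the threshold in (2) by $\alpha_{\max}$ for $U$ and by $\alpha_{\min}$ for $L$. These may be any bounds with

$$\alpha_{\min}\le\beta(x,\xi)/b_{n(D_{t-1})}\le\alpha_{\max}\quad\text{whenever }L_{t-1}\subseteq x\subseteq U_{t-1},$$

provided they coincide when $L_{t-1}=U_{t-1}$. All the choices in BM qualify. Keeping $D$ and the marks fixed, try a sequence of starting times tending to $-\infty$, and return $U_0$ as soon as $U_0=L_0$.

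If $s>-T$, induction gives $L_t\subseteq X_t\subseteq U_t$, so $U_0=L_0$ forces $U_0=X_0$. If $s\le-T$, the inclusions $L_t\subseteq U_t\subseteq D_t$ make both sets empty at time $-T$, and from then on both equal $X_t$. So the algorithm stops and returns $X_0$. ∎

#### 3.2.3 Clan of ancestors

Suppose that $\phi$ has finite interaction range $r$: the ratio $\phi(x\cup\xi)/\phi(x)$ depends on $x$ only through its points within distance $r$ of $\xi$. If $D_t=D_{t-1}\cup\xi$, the *parents* of $\xi$ are the points of $D_{t-1}$ within that distance. The *clan* is the smallest set which contains $D_0$ and the parents of each of its members. All its members are born after time $-T$. The algorithm runs (III) from the empty configuration, starting just before the earliest birth in the clan. If $D_0=\emptyset$, it returns $\emptyset$.

If $\pi$ is Poisson, then $b_j$ is constant. The decision (2) then depends only on $\xi$, its mark, and which of its parents were accepted. By induction in order of birth, the shortened run and the full run make the same decision for every member of the clan. Both outputs are subsets of $D_0$, so they are equal. This completes part 1 of the theorem. ∎

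The submitted version of BM describes this refinement without the restriction to Poisson $\pi$. The restriction cannot be dropped.

**Example:** Suppose $b_j>b_0$ for some $j$. Take $\phi\equiv1$ and $r=0$, so that $\kappa=\nu$ and the clan is $D_0$. With positive probability $D_0=\{\xi\}$, and the chain in (II) adds $j$ points and then removes $\xi$. The shortened run then rejects $\xi$ with probability $1-b_0/b_j>0$. Its output is therefore empty with probability greater than $\pi_0=\kappa(\Omega_0)$.

## 4 Spatial birth-and-catastrophe processes

Now $\pi_jb_j=\pi_{j+1}$. The algorithm of BM is as follows, with all draws independent.

(I) Draw $N\sim\pi$ and put $Y_0=\emptyset$.

(II) For $j=0,1,\dots$, draw $\xi\sim\lambda$. Put $Y_{j+1}=Y_j\cup\xi$ with probability $\beta(Y_j,\xi)/b_j$, and $Y_{j+1}=\emptyset$ otherwise.

(III) Return $Y_N$.

The probability in (II) is at most 1 because $n(Y_j)\le j$, and only $N$ steps need to be carried out.

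*Proof of part 2.* Let $\mu_j$ be the law of $Y_j$, so that the output has law $\mu=\sum_j\pi_j\mu_j$. Put

$$Gf(x)=\int\beta(x,\xi)f(x\cup\xi)\,\lambda(d\xi).$$

If $f\ge0$ and $f(\emptyset)=0$, step (II) gives $\mu_{j+1}f=\mu_jGf/b_j$, that is, $\pi_{j+1}\mu_{j+1}f=\pi_j\mu_jGf$. Summing over $j$,

$$\mu f=\mu Gf.\tag{5}$$

The measure $\kappa$ also satisfies (5), since $\pi_{k+1}\phi(x\cup\xi)=\pi_k\phi(x)\beta(x,\xi)$ for $x\in\Omega_k$.

Choose $c$ with $\mu=c\kappa$ on $\Omega_0$. If $f$ vanishes outside $\Omega_{k+1}$, then $Gf$ vanishes outside $\Omega_k$. So (5) carries the equality $\mu=c\kappa$ from $\Omega_k$ to $\Omega_{k+1}$. Hence $\mu=c\kappa$ everywhere, and $c=1$. ∎

## 5 Equilibrium in the general case

It remains to prove part 3. We allow the more general rates of Sections 3.1.2 and 4.1.2 in BM. For births and deaths the convergence result goes back to Preston (1977). The tools are classical: occupation measures and minimal solutions (Norris 1997), counting jumps across a cut (Kelly 1979), and coupling (Lindvall 1992).

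Consider a jump process $X$ on $\Omega$ with rate kernel $Q$ and finite total rate $q=B+C$. Here $B$ is the rate of births, each adding one point, and $C$ is the rate of downward jumps. Assume that $B(x)\le b_{n(x)}$, and $C(x)\ge d_{n(x)}$ for $x\ne\emptyset$. In place of (iii), the positive constants $b_j,d_j$ satisfy one of the following.

**(A)** Downward jumps remove one point, $\pi_jb_j=\pi_{j+1}d_{j+1}$, and the jump chain of the simple birth-and-death process with rates $b_j,d_j$ is recurrent.

**(B)** Downward jumps lead to $\emptyset$, $\pi_{j-1}b_{j-1}=\pi_j(b_j+d_j)$, $\pi_jb_j\to0$, and $d_1\ge d_2\ge\cdots$.

BM assume non-explosion of the simple process instead of recurrence. This implies (A), since an irreducible non-explosive chain with an invariant distribution has a recurrent jump chain (Norris 1997, Theorems 3.4.1 and 3.5.3). In (A) one may also let $\pi$ have support $\{0,\dots,l\}$, with $b_l=0$ and configurations of at most $l$ points.

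**Proposition.** *Under (A) or (B), $X$ is non-explosive. If $q(\emptyset)=0$, it is absorbed at $\emptyset$. Otherwise let $\gamma(F)$ be the mean time spent in $F$ between two successive entrances to $\emptyset$. Then $\gamma(\Omega)<\infty$, and $\gamma/\gamma(\Omega)$ is the only probability measure $\rho$ with*

$$q(y)\,\rho(dy)=(\rho Q)(dy).\tag{6}$$

*From every initial state, the law of $X_t$ converges to this measure in total variation.*

*Proof. Return to $\emptyset$.* From $\Omega_j$, $j\ge1$, the next jump is a birth with probability at most $b_j/(b_j+d_j)$. In case (A), start the simple jump chain at the same size, and use a common uniform variable to choose the direction of each step. The two sizes have equal parity, so the spatial one cannot overtake the simple one, and it reaches zero. In case (B), the probability of successive births at sizes $j,\dots,m$ is at most

$$\prod_{i=j}^m\frac{b_i}{b_i+d_i}=\frac{\pi_mb_m}{\pi_{j-1}b_{j-1}}\longrightarrow0.\tag{7}$$

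So $\emptyset$ is reached after finitely many jumps, which settles the case $q(\emptyset)=0$. Otherwise $\emptyset$ is visited infinitely often. The holding times there have infinite sum, so there is no explosion.

*Finite mean cycle length.* During a cycle every set is entered as often as it is left. Taking expectations shows that $\gamma$ satisfies (6). Put $g_j=\gamma(\Omega_j)$, so that $g_0=1/q(\emptyset)$.

In case (A), a cycle has equally many births from $\Omega_j$ and deaths from $\Omega_{j+1}$. Hence $d_{j+1}g_{j+1}\le b_jg_j$, and $g_j\le g_0\pi_j/\pi_0$.

In case (B), let $H$ be the number of points removed by the catastrophe. Then $d_jg_j\le\mathbb P(H=j)$, and (7) gives

$$\mathbb P(H>m)\le\frac{\pi_mb_m}{\pi_0b_0}=\sum_{j>m}\frac{\pi_jd_j}{\pi_0b_0}.$$

Since $1/d_j$ is non-decreasing, $\sum_{j\ge1}g_j\le\mathbb E(1/d_H)\le1/(\pi_0b_0)$.

*Invariance.* Let $X_0$ have a law $\rho$ satisfying (6). Let $\rho^k_t$ be the law of $X_t$ restricted to the event of fewer than $k$ jumps in $[0,t]$. Then $\rho_t^0=0$, and decomposing at the last jump gives

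$$\rho^{k+1}_t(dy)=e^{-q(y)t}\rho(dy)+\int_0^te^{-q(y)(t-u)}(\rho^k_uQ)(dy)\,du .$$

By (6) and induction, $\rho^k_t\le\rho$. Letting $k\to\infty$ and comparing total masses gives $X_t\sim\rho$.

*Convergence.* Take two copies of $X$, one started at $x$ and one from $\rho$, and let them first reach $\emptyset$ at times $\tau$ and $\tau'$. Give them the same subsequent excursions away from $\emptyset$. The sum of $k$ holding times at $\emptyset$ has a gamma density, which is unimodal with maximum tending to zero as $k\to\infty$. A shift by $\tau-\tau'$ therefore changes its law by $o(1)$ in total variation.

So, given $\tau$ and $\tau'$, the holding times can be coupled to make the $k$th departures from $\emptyset$ simultaneous with probability $1-o(1)$. After that the copies can be kept equal. Letting $t\to\infty$ and then $k\to\infty$ proves convergence to $\rho$, and hence also uniqueness of $\rho$. ∎

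*Proof of part 3.* In the birth-and-death case (A) holds with $d_j=j$; recurrence is the statement $T<\infty$ of Section 3.2.1. The identity $\kappa A\mathbf 1_F=0$, for $F\subseteq\Omega_k$ and all $k$, says that $\kappa$ satisfies (6).

In the birth-and-catastrophe case (B) holds with $d_j=1-b_j$. Away from $\emptyset$ we have $q=1$, and there (6) for $\kappa$ is just (5). It holds at $\emptyset$ too, because both sides of (6) have the same finite total mass.

The proposition now applies. If $q(\emptyset)=0$, then (ii) makes $\kappa$ the unit mass at $\emptyset$, so the conclusion holds in that case as well. ∎

## References

Barbour, A. D. (1988). Stein's method and Poisson process convergence, *J. Appl. Prob.* **25A**: 175–184.

Berthelsen, K. K. & Møller, J. (2002). Spatial jump processes and perfect simulation, *in* K. R. Mecke & D. Stoyan (eds), *Morphology of Condensed Matter*, Lecture Notes in Physics 600, Springer, Berlin. Section numbers refer to the submitted version.

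Ferrari, P. A., Fernández, R. & Garcia, N. L. (2002). Perfect simulation for interacting point processes, loss networks and Ising models, *Stoch. Proc. Appl.* **102**: 63–88.

Hobert, J. P. & Robert, C. P. (2004). A mixture representation of π with applications in Markov chain Monte Carlo and perfect sampling, *Ann. Appl. Prob.* **14**: 1295–1305.

Huber, M. (2012). Spatial birth–death swap chains, *Bernoulli* **18**: 1031–1041.

Huber, M. (2019). Designing perfect simulation algorithms using local correctness, arXiv:1907.06748.

Kato, T. (1972). Schrödinger operators with singular potentials, *Israel J. Math.* **13**: 135–148.

Kelly, F. P. (1979). *Reversibility and Stochastic Networks*, Wiley, Chichester.

Kendall, W. S. (1998). Perfect simulation for the area-interaction point process, *in* L. Accardi & C. Heyde (eds), *Probability Towards 2000*, Springer, New York, pp. 218–234.

Kendall, W. S. & Møller, J. (2000). Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes, *Adv. Appl. Prob.* **32**: 844–865.

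Lindvall, T. (1992). *Lectures on the Coupling Method*, Wiley, New York.

Norris, J. R. (1997). *Markov Chains*, Cambridge University Press.

Preston, C. (1977). Spatial birth-and-death processes, *Bull. Int. Statist. Inst.* **46**: 371–391.

Propp, J. G. & Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics, *Random Structures and Algorithms* **9**: 223–252.

Ripley, B. D. (1977). Modelling spatial patterns (with discussion), *J. Roy. Statist. Soc. Ser. B* **39**: 172–212.

Schuhmacher, D. & Stucki, K. (2014). Gibbs point process approximation: total variation bounds using Stein's method, *Ann. Prob.* **42**: 1911–1951.
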